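# Optimal genetic prediction from summary statistics and overlapping LD windows in a Gaussian Markov model

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic scores are usually trained on marginal association statistics and local pieces of the linkage disequilibrium (LD) matrix, stored as blocks, overlapping windows or a band. We ask what the best possible method can achieve with such data. We assume in-sample LD, Gaussian errors, and Gaussian genotypes whose precision matrix is supported on the windows.

Suppose first that the number of variants is proportional to the sample size $n$, the LD spectrum is bounded above and below, and no window holds more than $(1-c)n$ variants. For i.i.d. effects with bounded kurtosis, the released data are within bounded Kullback–Leibler divergence of an explicit Gaussian experiment with banded covariance. For Gaussian effects, this gives a predictor whose risk is within $O(1/n)$ of the minimum over all methods, and a random matrix equation for the optimal accuracy.

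We also find a sharp threshold for Gaussian effects, block-diagonal LD and windows that cover a vanishing fraction of the genome, under growth conditions that allow strong LD. Sliding windows of size at most $(1-c)n$ add nothing to the population LD matrix. Sliding windows of size $n+1$ recover the accuracy of individual-level data.

## 1 Introduction

A genome-wide association study (GWAS) with genotypes $X\in\mathbb R^{n\times p}$ and trait $y$ seldom releases either. It releases the marginal statistics $X^\top y$, and sometimes the entries of $X^\top X$ between nearby variants. These entries often come in overlapping windows (Weissbrod et al., 2020), and widely used software works with a sliding window (Privé et al., 2020).

Zhao, Zheng and Zhu (2022) showed that block-wise ridge regression can be much less accurate than ordinary ridge regression, even when the population LD matrix $\Sigma$ is exactly block-diagonal. Their result concerns one family of estimators and disjoint blocks. The loss could therefore come from the estimator, from the disjointness, or from locality itself.

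Other work does not separate these causes. Su et al. (2024) computed the exact risks of regularized reference panel estimators. Li, Cai and Li (2022) obtained minimax rates for sparse regression with external LD. The standard summary statistic likelihood (Zhu and Stephens, 2017) takes an LD matrix as input, but does not say how to form that input when only some in-sample entries are known. This choice matters, because an incompatible LD matrix can make the posterior ill-behaved (Dun et al., 2024).

This paper studies two questions.

- What is the distribution of the summary statistics given the released windows, and which predictor uses them best?
- How far is that predictor from individual-level accuracy, and can overlap between windows close the gap?

We work with Gaussian errors and Gaussian genotypes whose precision matrix is supported on the windows. This class contains block-diagonal LD and autoregressive LD without block boundaries. Sparse precision matrices have also been found to describe human LD well (Salehi Nowbandegani et al., 2023).

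Our first finding is an inclusion–exclusion rule for windows smaller than the sample size. Add the least squares estimates from the windows, and subtract those from their overlaps. The result is nearly Gaussian, and its covariance is obtained by adding and subtracting the local covariances in the same way. Theorem 1 bounds the error at finite sample size, for any number of windows. For Gaussian effects, Theorem 2 gives a nearly optimal predictor, and Theorem 3 gives its limiting accuracy when $p\asymp n$ and $\Sigma$ is well conditioned.

Our second finding, also for Gaussian effects, is that the size of the overlaps governs the loss (Theorem 4). Overlaps of $n$ variants remove it. When $p\asymp n$ and $\Sigma$ is well conditioned, every method suffers a loss if the windows have size at most $(1-c)\min(n,p)$. For a long genome with block-diagonal LD, under the growth conditions of Theorem 4, the optimal accuracy jumps as the window size passes $n$.

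The algebra of windows and overlaps comes from covariance selection and decomposable graphical models (Dempster, 1972; Grone et al., 1984; Dawid and Lauritzen, 1993; Lauritzen, 1996; Wiesel et al., 2010). That theory describes $X$ alone. A polygenic trait couples all the windows, and the main work here is to control this coupling.

Section 2 introduces the model and estimators. Section 3 describes the distribution of the summary statistics. Section 4 gives the optimal accuracy, and Section 5 compares it with individual-level prediction. Section 6 discusses limitations. Proofs follow the references.

## 2 LD windows and window-wise estimators

### 2.1 Model setups

Let $y=X\beta+\epsilon$, where $X=(x_1,\dots,x_p)$, and put $G=X^\top X$ and $s=X^\top y$. For a set $I$ of variants, write $G_I=X_I^\top X_I$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\|b\|_\Sigma^2=b^\top\Sigma b$.

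**Condition 1.**

(a) The windows are intervals $C_k=[l_k,r_k]$, $k=1,\dots,K$, that cover $\{1,\dots,p\}$, with $l_k$ and $r_k$ strictly increasing. The overlaps $S_k=C_k\cap C_{k+1}$ may be empty. The largest window size is $w$.

(b) The rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal.

(c) $(\Sigma^{-1})_{ij}=0$ unless $i$ and $j$ lie in a common window.

**Condition 2.** The heritability $h^2\in(0,1)$ is fixed, $\sigma^2=1-h^2$ and $\gamma=h^2/p$. The effects $\beta_j$ are i.i.d. with mean zero, variance $\gamma$ and $E\beta_j^4\le\kappa\gamma^2$. The errors satisfy $\epsilon\sim N(0,\sigma^2I_n)$, and $X,\beta,\epsilon$ are independent.

*Sliding windows* are all the intervals of length $w$, so they release a band of $G$. Condition 1(c) holds when $\Sigma$ is block-diagonal and each LD block lies inside a window. It also allows correlations that extend far beyond the windows.

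The *release* is $(s,\mathcal G)$, where $\mathcal G=(G_{C_1},\dots,G_{C_K})$. A *predictor* $b\in\mathbb R^p$ is any measurable function of the release and of independent data, such as a reference panel. It may use $\Sigma$ and the effect distribution. Its accuracy is the population out-of-sample $R^2$,

$$A^2(b)=\frac{(b^\top\Sigma\beta)^2}{\|b\|_\Sigma^2\,(\|\beta\|_\Sigma^2+\sigma^2)},\qquad A^2(0)=0 .$$

### 2.2 Window-wise estimators

Assume $w\le n-3$. Square brackets will denote padding with zeros to size $p\times p$, and empty overlaps are omitted from sums. Define

$$\Omega=\sum_k[G_{C_k}^{-1}]-\sum_k[G_{S_k}^{-1}],\qquad \widetilde\beta=\Omega s .$$

The matrix $\Omega$ is positive definite, and $\widehat G=\Omega^{-1}$ agrees with $G$ on every window (Lauritzen, 1996, Proposition 5.9). It is the maximum determinant completion of the released entries. In particular, $(\widetilde\beta,\mathcal G)$ and $(s,\mathcal G)$ determine each other.

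The average residual variance of the trait, given the variants in $I$, is

$$\tau_I=\sigma^2+\gamma\operatorname{tr}(\Sigma-\Sigma_{\cdot I}\Sigma_{II}^{-1}\Sigma_{I\cdot}).$$

The central object of the paper is the banded matrix

$$N=\sum_k\tau_{C_k}[G_{C_k}^{-1}]-\sum_k\tau_{S_k}[G_{S_k}^{-1}].\tag{1}$$

We also need a version of $N$ that does not involve $\Sigma$. Let $\ell(j)$ and $r(j)$ be the first and last variants that share a window with $j$. Put $F_j=[\ell(j),j-1]$ and $F_j'=[j+1,r(j)]$.

Let $q_j=X\phi_j$ be the residual from regressing $x_j$ on $X_{F_j}$, scaled to unit length, where $\phi_j$ is supported on $[\ell(j),j]$. Set $\Phi=(\phi_1,\dots,\phi_p)$ and $L=\Phi^{-\top}$. A prime denotes the same construction with the genome reversed, so $q_j'=X\phi_j'$ is the unit residual of $x_j$ on $X_{F_j'}$. The matrices $\Phi$ and $\Phi'$ are functions of $\mathcal G$.

For each $i$, define $\pi_{ij}$ recursively over $j>r(i)$ by

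$$(n-|F_j|)\,\pi_{ij}=G_{ii}-\widehat G_{i,F_j}G_{F_j}^{-1}\widehat G_{F_j,i}-\sum_{r(i)<k<j}\pi_{ik}\,L_{F_j,k}^\top G_{F_j}^{-1}L_{F_j,k}.\tag{2}$$

Put $\widehat d_j=\sigma^2/2+\gamma\sum_{i<\ell(j)}\pi_{ij}$, and

$$\widehat N=\Phi\operatorname{Diag}(\widehat d)\,\Phi^\top+\Phi'\operatorname{Diag}(\widehat d')\,\Phi'^\top .$$

For $M\in\{N,\widehat N\}$, the *window-wise ridge estimator* and its nominal accuracy are

$$\widehat\beta_M=\gamma(\gamma I+M)^{-1}\widetilde\beta,\qquad A_M^2=\gamma^2\operatorname{tr}\{\Sigma(\gamma I+M)^{-1}\}.\tag{3}$$

The estimator $\widehat\beta_{\widehat N}$ uses only the release, $n$ and $h^2$. It needs no reference panel and no LD boundaries.

## 3 Distribution of the summary statistics

We begin with exact first and second moments.

**Proposition 1.** Under Conditions 1 and 2 with $w\le n-3$,

$$E(G\mid\mathcal G)=\widehat G,\qquad E(\widetilde\beta\mid\beta,\mathcal G)=\beta,\qquad \operatorname{Cov}(\widetilde\beta-\beta\mid\mathcal G)=\widehat N .$$

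Consequently, $\widehat\beta_{\widehat N}$ minimizes $E\|b-\beta\|_\Sigma^2$ among predictors that are linear in $s$ with coefficients depending on $\mathcal G$.

Nonlinear methods depend on the whole distribution. Let $P$ be the law of $(\beta,\mathcal G,\widetilde\beta)$. Let $P_M^*$ be the law under which $(\beta,\mathcal G)$ is unchanged and

$$\widetilde\beta\mid\beta,\mathcal G\ \sim\ N(\beta,M).\tag{4}$$

**Theorem 1.** Under Conditions 1 and 2 with $w\le n-3$, both $N$ and $\widehat N$ are positive definite. For either choice of $M$,

$$\operatorname{KL}(P\,\|\,P_M^*)\le\Delta:=\frac{3p+n}{\sigma^2(n-w-2)}+\frac{2(\kappa+1)\operatorname{tr}(\Sigma^2)}{\sigma^4p}.\tag{5}$$

Suppose instead that $\beta$ is fixed with $\|\beta\|_\Sigma^2=h^2$, and that $\tau_I$ is the residual variance at this $\beta$. Then (5) holds for $M=N$ without its second term.

The bound is for the joint law of all $p$ statistics. It does not depend on the number of windows or on the smallest eigenvalue of $\Sigma$. It is $O(1)$ when $p/n$, $\|\Sigma\|$ and $\kappa$ are bounded and $w\le(1-c)n$.

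In terms of $s$, model (4) reads $s\sim N(\widehat G\beta,\widehat GM\widehat G)$. Thus the missing LD entries should be filled in by maximum determinant completion. The covariance must also include the genetic signal outside each window.

## 4 Optimal prediction accuracy

We first compare $\widehat\beta_M$ with all predictors.

**Theorem 2.** Assume Conditions 1 and 2, Gaussian effects and $w\le n-3$. Put $\eta=\|\Sigma\|(1+\Delta)/p$, and let $M\in\{N,\widehat N\}$. Every predictor $b$ satisfies

$$E\|b-\beta\|_\Sigma^2\ge E\|\widehat\beta_M-\beta\|_\Sigma^2-2\eta .$$

Moreover, for every sequence of predictors,

$$A^2(b)\le A_M^2+O_p(\eta^{1/2}),\qquad A^2(\widehat\beta_M)=A_M^2+O_p(\eta^{1/2}).$$

Suppose $w\le(1-c)n$. Then $\eta=O(1/n)$ when $p\asymp n$ and $\|\Sigma\|$ is bounded. More generally, $\eta=O(p/n^2)$ when $\|\Sigma\|\le Cp/n$, which allows strong LD. Whenever $\eta\to0$, we call $A_N^2$ the *optimal accuracy*.

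For disjoint blocks, $\widehat\beta_N$ is block-wise ridge regression with penalty $(p/n)(1-h^2|C_k|/p)/h^2$ in block $k$. This equals the penalty $\lambda^*=(p/n)(1-h^2)/h^2$ proposed by Zhao, Zheng and Zhu (2022) only when $K=1$.

Theorem 1 also applies to non-Gaussian effects, including spike-and-slab effects with a fixed proportion of causal variants.

**Corollary 1.** Assume Conditions 1 and 2, with $p/n$, $\|\Sigma\|$ and $\kappa$ bounded, $p\to\infty$ and $w\le(1-c)n$.

(a) Every convergence in probability under $P_M^*$ also holds under $P$.

(b) Let $\bar\beta$ and $\bar V$ be the posterior mean and covariance in model (4). If $\|\bar V\|\to0$ in probability under $P_M^*$, then under $P$ every sequence of predictors satisfies $A^2(b)\le A^2(\bar\beta)+o_p(1)$.

The assumption in (b) excludes posteriors that split between distant modes. We do not verify it for every effect distribution.

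We next express the optimal accuracy through $\Sigma$ alone. Let $\mathcal I$ list the windows and the nonempty overlaps. Put $t_I=\tau_I$ for a window and $t_I=-\tau_I$ for an overlap, and write $T=\operatorname{Diag}(t_I)$ and $\omega_I=|I|/n$. Let $B:\bigoplus_{I\in\mathcal I}\mathbb R^I\to\mathbb R^p$ pad its components with zeros and add them.

For a block matrix $Y$ on this direct sum, and a matrix $\Gamma$ indexed by $\mathcal I$, define

$$\mathcal Q(Y)_{IJ}=n^{-1}\operatorname{tr}(Y_{IJ}\Sigma_{JI}),\qquad(\Gamma\circ\Sigma)_{IJ}=\Gamma_{IJ}\Sigma_{IJ}.$$

Consider the equation

$$Q(z)=\mathcal Q\Big(\big[\{T+Q(z)\}^{-1}\circ\Sigma+zB^\top B\big]^{-1}\Big),\qquad Q(0)=\operatorname{Diag}\Big(\frac{t_I\omega_I}{1-\omega_I}\Big).\tag{6}$$

Throughout, $\lambda=p/(nh^2)$.

**Theorem 3.** Assume Conditions 1 and 2, $p\asymp n$, $cI\preceq\Sigma\preceq CI$ and $w\le(1-c)n$.

(a) Let $K$ be fixed. Equation (6) has a unique analytic solution near $z=0$, which continues analytically along $[0,\infty)$. This solution satisfies

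$$A_N^2=h^2-\mathbf 1^\top Q(\lambda)\mathbf 1+o_p(1).$$

(b) Let the windows be sliding. Cut the genome into cells of $\lceil\delta n\rceil$ variants, enlarge each window to the cells it meets, and keep the maximal intervals. Let $Q^\delta$ solve (6) for these $O(1/\delta)$ windows. For all small $\delta>0$,

$$\limsup_{n\to\infty}E\big|A_N^2-h^2+\mathbf 1^\top Q^\delta(\lambda)\mathbf 1\big|\le C\delta^{1/2}.$$

For disjoint blocks, (6) separates into $K$ Marchenko–Pastur equations. Overlap couples them.

For example, take $\Sigma=I$ and two windows. Put $\omega_0=|S_1|/n$ and $\omega_k=|C_k\setminus S_1|/n$. The Sherman–Morrison formula reduces (6) to

$$m_0=\frac{\omega_0}{\lambda+1/v},\qquad m_k=\omega_k\Big[\lambda+\frac1v-(1-\omega_0)\Big\{\frac1{v-m_0}-\frac1{\tau_{C_k}+m_k}\Big\}\Big]^{-1},\quad k=1,2,$$

where $v=\sigma^2+m_0+m_1+m_2$. The optimal accuracy is $1-v$. Without the term in braces, these are the equations of individual-level ridge regression. That term carries the factor $1-\omega_0$, so it disappears as the overlap approaches $n$ variants.

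## 5 Comparison with individual-level prediction

Define

$$\alpha(v)=\gamma\operatorname{tr}\{\Sigma^2(\Sigma+v\lambda I)^{-1}\},$$

and let $A_R^2$ be the unique root in $(0,h^2)$ of $a=\alpha(1-a)$. The value $\alpha(1)$ is the accuracy in the model $s\sim N(n\Sigma\beta,n\Sigma)$, which uses population LD only. The larger value $A_R^2$ is the known accuracy of optimally tuned ridge regression (Daetwyler et al., 2008; Dobriban and Wager, 2018; Cheng and Montanari, 2024).

**Theorem 4.** Assume Conditions 1 and 2, Gaussian effects, $\|\Sigma\|\le Cp/n$ and $p=o(n^2)$.

(a) If every overlap has at least $n$ variants, the release determines $G$. Ridge regression then has accuracy $A_R^2+o_p(1)$, and no function of $(X,y)$ does better asymptotically.

(b) Suppose $p\asymp n$, $\Sigma\succeq cI$ and $w\le(1-c)\min(n,p)$. There is $c'>0$ such that every sequence of predictors satisfies $A^2(b)\le A_R^2-c'+o_p(1)$.

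(c) Suppose $w=o(p)$, $w\le(1-c)n$, and $\Sigma$ is block-diagonal with blocks of at most $w$ consecutive variants. Then the optimal accuracy is $\alpha(1)+o_p(1)$.

Part (a) rests on a standard fact about low-rank completion; see Bishop and Yu (2014). Parts (b) and (c) show, in their respective regimes, that windows smaller than $\min(n,p)$ by a constant factor do not suffice for any method.

As an example, take $p=n^{3/2}$ and $h^2=0.8$. Let $\Sigma$ have $n/2$ equal blocks, with a common within-block correlation tending to one. Then $\alpha(v)\to0.64/(0.8+0.5v)$. Sliding windows of any size between $2\sqrt n$ and $0.99n$ have optimal accuracy about $0.49$. Windows of size $n+1$ have optimal accuracy about $0.66$. In both cases, the released fraction of $G$ tends to zero.

## 6 Discussion

For Gaussian effects and the regimes above, the cost of local LD is a loss of information that no choice of estimator repairs. A window determines its genotypes only up to a rotation of the $n$ individuals. An overlap aligns neighbouring windows on the subspace that it spans. Outside that subspace, distant genetic signal acts as Gaussian noise. This explains both formula (1) and the threshold at $n$.

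Several questions remain. The proofs use rotation invariance, so they do not cover discrete genotypes. They assume exact in-sample LD and known heritability, and we have not studied rounding of the released entries. The shape of the transition when $w/n\to1$ is open. Finally, the estimators have not been evaluated on real data.

## Supplement: Proofs

Write $\Pi_I$ for the projection onto the column span of $X_I$, and $\Pi_I^\perp$ for the complementary projection. Differential entropy is denoted by $\mathsf H$.

### S1 Proposition 1 and Theorem 1 (Gaussian approximation)

**Lemma S1.** Split the genome into consecutive intervals $I_1,I_0,I_2$, such that no window meets both $I_1$ and $I_2$. Given $X_{I_0}$, the matrices $X_{I_1}$ and $X_{I_2}$ are independent. Multiplying either of them by an orthogonal matrix that fixes the columns of $X_{I_0}$ preserves its conditional law and leaves $\mathcal G$ unchanged.

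*Proof.* The $(I_1,I_2)$ block of $\Sigma^{-1}$ is zero, which gives the independence. Each side is a linear function of $X_{I_0}$ plus an independent matrix with i.i.d. centred Gaussian rows, which gives the invariance. Only inner products between $I_1$ and $I_2$ can change, and these are not released. ∎

Take $I_0=F_j$. Given $(\mathcal G,X_{<j})$, the vector $q_j$ is then uniform on the unit sphere in the range of $\Pi_{F_j}^\perp$. The reversed statement holds for $q_j'$.

**A decomposition.** Write $\epsilon=\epsilon_1+\epsilon_2$ with independent $N(0,\sigma^2I/2)$ terms. Define

$$a_j=\epsilon_1+\sum_{i\le j}x_i\beta_i,\qquad a_j'=\epsilon_2+\sum_{i\ge j}x_i\beta_i,\qquad \xi_j=q_j^\top a_{\ell(j)-1},\qquad \xi_j'=q_j'^\top a'_{r(j)+1}.$$

With $S_0=S_K=\emptyset$, Gram–Schmidt orthogonalization gives

$$[G_{C_k}^{-1}]-[G_{S_{k-1}}^{-1}]=\sum_{j\in C_k\setminus S_{k-1}}\phi_j\phi_j^\top,\qquad [G_{C_k}^{-1}]-[G_{S_k}^{-1}]=\sum_{j\in C_k\setminus S_k}\phi_j'\phi_j'^\top.\tag{7}$$

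Hence $\Omega=\Phi\Phi^\top=\Phi'\Phi'^\top$ and $\widehat G=LL^\top=L'L'^\top$.

In the term of $\widetilde\beta$ that belongs to an interval $I=[l,r]$, substitute $y=X_I\beta_I+a_{l-1}+a'_{r+1}$. The contributions of the $\beta_I$ sum to $\beta$. The sets $C_k$ and $S_{k-1}$ have the same left endpoint, while $C_k$ and $S_k$ have the same right endpoint. Thus (7) gives

$$\widetilde\beta-\beta=\Phi\xi+\Phi'\xi'.\tag{8}$$

Let $\mathsf x$ be a generic row of $X$, and put

$$u_j(\beta)=\sigma^2/2+\beta_{\le j}^\top\operatorname{Cov}(\mathsf x_{\le j}\mid\mathsf x_{>j})\beta_{\le j},\qquad u_j=Eu_j(\beta).$$

The sequence $u_j$ increases from $\sigma^2/2$ to $\sigma^2/2+h^2$. Its increments are at most $\gamma\|\Sigma\|$, since conditioning on one more variant subtracts a rank-one matrix dominated by $\Sigma$.

Put $v_j=u_{\ell(j)-1}(\beta)$ and $d_j=Ev_j$, and define $v_j',d_j'$ by reversal. By Condition 1(c), given $\beta$,

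$$\|\Pi_{F_j}^\perp a_{\ell(j)-1}\|^2\sim v_j\chi^2_{n-|F_j|}.\tag{9}$$

Therefore $E\xi_j^2=d_j$, and similarly $E\xi_j'^2=d_j'$.

Given a window or an overlap $I=[l,r]$, its two sides are independent. Hence $\tau_I=u_{l-1}+u'_{r+1}$. Combining this with (7) yields

$$N=\Phi D\Phi^\top+\Phi'D'\Phi'^\top\succeq\sigma^2\Omega,\qquad D=\operatorname{Diag}(d),\quad D'=\operatorname{Diag}(d').\tag{10}$$

**Proof of Proposition 1.** Fix $i$, and let $e_k=(G_{ki}-\widehat G_{ki})\,1\{k>r(i)\}$. For $k>r(i)$, the vector $\phi_k$ is supported to the right of $i$, where $e$ agrees with $G_{\cdot i}-\widehat G_{\cdot i}$. Also $\phi_k^\top\widehat G_{\cdot i}=L_{ik}=0$. Thus $\phi_k^\top e=q_k^\top x_i$ for $k>r(i)$, and $\phi_k^\top e=0$ otherwise. It follows that

$$e=\sum_{k>r(i)}L_{\cdot k}\,q_k^\top x_i .$$

Given $\mathcal G$, the variables $q_k^\top x_i$ are martingale differences in $k$. This proves $E(G\mid\mathcal G)=\widehat G$.

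For $j>r(i)$, the uniformity of $q_j$ gives

$$(n-|F_j|)\,E\{(q_j^\top x_i)^2\mid\mathcal G\}=G_{ii}-E(G_{i,F_j}G_{F_j}^{-1}G_{F_j,i}\mid\mathcal G).$$

Inserting the expansion of $e$ shows that these conditional second moments solve (2). Hence $E(\xi_j^2\mid\mathcal G)=\widehat d_j\ge\sigma^2/2$.

Given $(\beta,\mathcal G)$, the sequence $\xi$ consists of forward martingale differences, and $\xi'$ of backward ones. Finally,

$$E(\xi_j\xi_k'\mid\mathcal G)=\gamma\sum_{r(k)<i<\ell(j)}E\{(q_j^\top x_i)(q_k'^\top x_i)\mid\mathcal G\}=0,$$

because in every term $x_i$ and $q_k'$ are functions of $X_{<j}$. The remaining moment formulas follow from (8). They identify $\widehat\beta_{\widehat N}$ as the linear projection of $\beta$ on $\widetilde\beta$, given $\mathcal G$. ∎

**Proof of Theorem 1.** By (8) and data processing, it suffices to compare $(\xi,\xi')$, given $(\beta,\mathcal G)$, with independent centred Gaussian variables. For the variances $(d,d')$, the expected divergence is

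$$\tfrac12\sum_j\{\log(2\pi e\,d_j)+\log(2\pi e\,d_j')\}-\mathsf H(\xi,\xi'\mid\beta,\mathcal G).\tag{11}$$

Using the conditional second moments $(\widehat d,\widehat d')$ can only reduce it.

We need one scalar estimate. If $g\sim N(0,I_m)$ and $m\ge3$, then

$$\mathsf H(g_1)-\mathsf H(g_1\mid\|g\|)=\mathsf H(\chi_m^2)-\mathsf H(\chi_{m-1}^2)\le\frac1{m-1}.\tag{12}$$

The equality expresses one mutual information in two ways. For the inequality, the entropy of a gamma law has derivative $1-(a-1)\psi_1(a)$ in its shape $a$, where $\psi_1$ is the trigamma function. Since $\psi_1(a)\ge1/a$, this derivative is at most $1/a$ for $a\ge1$.

*Step 1: the forward variables.* Condition on $(\beta,\mathcal G,\epsilon_1,X_{<j})$, which determine $\xi_{<j}$. Then $\xi_j$ is one coordinate of a uniform point on a sphere whose squared radius is the left side of (9). By (12),

$$\mathsf H(\xi_j\mid\xi_{<j},\beta,\mathcal G)\ge\tfrac12E\log(2\pi e\,v_j)-\frac1{n-w}.\tag{13}$$

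*Step 2: the backward variables, given all the forward ones.* Let $\mathcal V_j$ be the span of $X_{F_j'}$ and $a_j$. Multiply $(X_{\le j},\epsilon_1)$ by an orthogonal matrix that fixes $\mathcal V_j$ pointwise. By Lemma S1, this preserves $\mathcal G$ and the conditional law given $(\beta,X_{>j},\epsilon_2,a_j)$.

It also preserves every $\xi_k$. If $k\le r(j)$, then $q_k$ and $a_{\ell(k)-1}$ are multiplied by the same matrix. If $k>r(j)$, then $\ell(k)>j$, and both vectors are functions of $(\beta,X_{>j},a_j)$.

Put $m=n-|F_j'|$ and $\theta_j=q_j'^\top a_j/\|\Pi_{F_j'}^\perp a_j\|$. Condition on $(\beta,\mathcal G,\xi,X_{>j},\epsilon_2,a_j,\theta_j)$, which determine $\xi'_{>j}$. The component of $q_j'$ orthogonal to $\mathcal V_j$ is then uniform on a sphere of radius $(1-\theta_j^2)^{1/2}$ in dimension $m-1$.

Given $(\beta,X_{F_j'})$, the vectors $a_j$ and $a'_{r(j)+1}$ are independent. So, given $\beta$, the squared distance from $a'_{r(j)+1}$ to $\mathcal V_j$ has law $v_j'\chi^2_{m-1}$. Therefore

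$$\mathsf H(\xi_j'\mid\xi'_{>j},\xi,\beta,\mathcal G)\ge\tfrac12E\log(2\pi e\,v_j')-\frac1{n-w-1}+\tfrac12E\log(1-\theta_j^2).\tag{14}$$

*Step 3: the error terms.* We have

$$-\log(1-\theta_j^2)\le\frac{\theta_j^2}{1-\theta_j^2}=\frac{(q_j'^\top a_j)^2}{\|\Pi^\perp_{[j,r(j)]}a_j\|^2}.$$

Given $(X,\beta)$, the numerator and denominator are independent. The denominator stochastically dominates $(\sigma^2/2)\chi^2_{m-1}$. Moreover,

$$E(q_j'^\top a_j)^2=E\|\Pi^\perp_{F_j'}a_j\|^2-E\|\Pi^\perp_{[j,r(j)]}a_j\|^2=mu_j-(m-1)u_{j-1}\le1+n(u_j-u_{j-1}).$$

The last terms telescope, so

$$-\tfrac12\sum_jE\log(1-\theta_j^2)\le\frac{p+n}{\sigma^2(n-w-2)}.$$

Since $v_j\ge\sigma^2/2$, Taylor's theorem and the variance formula for a quadratic form give

$$\tfrac12(\log d_j-E\log v_j)\le\frac{\operatorname{Var}(v_j)}{\sigma^4}\le\frac{(\kappa+1)\gamma^2\operatorname{tr}(\Sigma^2)}{\sigma^4}.$$

The same bound holds for $v_j'$. Summing (13) and (14) in (11) proves (5). For fixed $\beta$, the variances of $v_j$ and $v_j'$ are zero, and the other steps are unchanged. ∎

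### S2 Theorem 2 and Corollary 1 (optimality)

**Proof of Theorem 2.** Independent data can be treated as a randomization of the predictor, with the same law under $P$ and $P_M^*$.

Under $P_M^*$, the posterior is Gaussian with mean $\widehat\beta_M$ and covariance at most $\gamma I$. A distribution whose mean differs from $\widehat\beta_M$ by $x$ has divergence at least $\|x\|^2/(2\gamma)$ from this posterior. By the chain rule, the expected divergence of the true posterior from it is at most $\Delta$. Hence

$$E\|E(\beta\mid s,\mathcal G)-\widehat\beta_M\|_\Sigma^2\le2\gamma\|\Sigma\|\Delta\le2\eta .$$

The left side is the excess of the risk of $\widehat\beta_M$ over the minimum risk. This proves the first claim.

Next consider

$$f_1=\|\widehat\beta_M\|_\Sigma-A_M,\qquad f_2=\|\beta\|_\Sigma-h,\qquad f_3=\frac{b^\top\Sigma(\beta-\widehat\beta_M)}{\|b\|_\Sigma},\tag{15}$$

with $f_3=0$ if $b=0$. Under $P_M^*$ and given $\mathcal G$, the vector $\widehat\beta_M$ is centred Gaussian with covariance $\gamma^2(\gamma I+M)^{-1}\preceq\gamma I$. Gaussian concentration applies to $f_1$ and $f_2$. Given the data, $f_3$ is centred Gaussian with variance at most $\gamma\|\Sigma\|$.

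Thus $E^*\exp\{f_i^2/(C\gamma\|\Sigma\|)\}\le2$ for an absolute constant $C$. The entropy inequality $Ef\le\operatorname{KL}(P\|P_M^*)+\log E^*e^f$ now gives $Ef_i^2\le C\eta$. Consequently,

$$\frac{|b^\top\Sigma\beta|}{\|b\|_\Sigma}\le\|\widehat\beta_M\|_\Sigma+|f_3|=A_M+O_p(\eta^{1/2}).$$

For $b=\widehat\beta_M$, the left side equals $|\,\|\widehat\beta_M\|_\Sigma+f_3|$. The bound on $f_2$ controls the remaining denominator of $A^2(b)$. ∎

**Proof of Corollary 1.** For any event $\mathcal E$, data processing gives

$$P(\mathcal E)\le\frac{\Delta+\log2}{\log\{1/P_M^*(\mathcal E)\}}.$$

Since $\Delta=O(1)$, this proves (a).

For (b), replace $\widehat\beta_M$ by $\bar\beta$ in $f_3$. Its conditional second moment under $P_M^*$ is at most $\|\Sigma\|\|\bar V\|$, so $f_3=o_p(1)$. Also $\|\beta\|_\Sigma^2\to h^2$ in probability. As above, under $P_M^*$,

$$A^2(b)\le\|\bar\beta\|_\Sigma^2+o_p(1)=A^2(\bar\beta)+o_p(1).$$

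Part (a) transfers this to $P$. ∎

### S3 Theorem 3 (overlapping sample covariance matrices)

The proof combines linearization, as in Helton et al. (2018), with a leave-one-out argument, as in Bai and Zhou (2008). The linearized matrix is indefinite, so we first solve (6) near zero and then continue analytically.

*Step 1: linearization.* Put

$$\mathcal D=\operatorname{Diag}\{G_I/(nt_I)\},\qquad R(z)=(\mathcal D+zB^\top B)^{-1},\qquad\widehat Q(z)=\mathcal Q\{R(z)\}.$$

Since $nN=B\mathcal D^{-1}B^\top$, Woodbury's identity gives

$$R(z)=\mathcal D^{-1}-z\mathcal D^{-1}B^\top(I+znN)^{-1}B\mathcal D^{-1},\qquad BR(z)B^\top=nN(I+znN)^{-1}.$$

Using $n\lambda=1/\gamma$, we obtain the exact identity

$$A_N^2=h^2-\mathbf 1^\top\widehat Q(\lambda)\mathbf 1 .$$

With probability tending to one, all the matrices $G_I/n$ and their leave-one-row-out versions have spectra in a fixed compact subset of $(0,\infty)$. By (7) and (10), the corresponding matrices $N$ are positive semidefinite. Hence $R$ and its leave-one-out versions $R_{-i}$ are analytic on a fixed domain $\mathbb D=\mathbb C\setminus(-\infty,-c]$. They are bounded on its compact subsets, uniformly in $n$.

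*Step 2: the equation near zero.* Let $\mathcal F_z(Q)$ be the right side of (6). Direct substitution shows that $Q(0)$ is a fixed point of $\mathcal F_0$. The derivative of $\mathcal F_0$ at $Q(0)$ multiplies entry $(I,J)$ by

$$n^{-1}\operatorname{tr}(\Sigma_{II}^{-1}\Sigma_{IJ}\Sigma_{JJ}^{-1}\Sigma_{JI})\in[0,w/n].$$

The trace is a sum of squared canonical correlations, which gives this range.

The first and second derivatives in $(Q,z)$ are uniformly bounded nearby. So, for $|z|\le z_0$, the map $\mathcal F_z$ is a contraction of a ball of fixed radius around $Q(0)$, in the entrywise maximum norm. Its fixed point $Q(z)$ is analytic.

*Step 3: leaving out one individual.* The law of large numbers for the trace of an inverse Wishart matrix gives $\widehat Q(0)=Q(0)+o_p(1)$. After decreasing $z_0$, the matrix $\widehat Q(z)$ lies in the ball of Step 2 with probability tending to one. There, both

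$$\widehat\Gamma=\{T+\widehat Q(z)\}^{-1}\qquad\text{and}\qquad\bar R=(\widehat\Gamma\circ\Sigma+zB^\top B)^{-1}$$

are bounded.

Let $Z_i$ be the block-diagonal matrix whose $I$th block is the column $n^{-1/2}X_{i,I}^\top$. Then $\mathcal D=\sum_iZ_iT^{-1}Z_i^\top$, and

$$RZ_iT^{-1}=R_{-i}Z_i(T+Z_i^\top R_{-i}Z_i)^{-1}.$$

The difference $R-R_{-i}$ has bounded rank and norm. For deterministic bounded $Y$, concentration of Gaussian quadratic forms therefore gives $Z_i^\top YR_{-i}Z_i=\mathcal Q(YR)+o_p(1)$, uniformly in $i$. It follows that

$$n^{-1}\operatorname{tr}(YR\mathcal D)=n^{-1}\operatorname{tr}\{YR(\widehat\Gamma\circ\Sigma)\}+o_p(1).$$

Equivalently, $n^{-1}\operatorname{tr}(YR\bar R^{-1})=n^{-1}\operatorname{tr}Y+o_p(1)$.

We may take $Y=\bar RY_0$ with $Y_0$ deterministic and bounded. Indeed, $\bar R$ is a Lipschitz function of the fixed-dimensional matrix $\widehat\Gamma$, so a finite net suffices. This yields $\widehat Q=\mathcal F_z(\widehat Q)+o_p(1)$. By contraction, $\widehat Q(z)-Q(z)\to0$ in probability for $|z|\le z_0$.

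*Step 4: continuation.* Fix $n$ and $\Sigma$. Replace them by $nk$ and $\Sigma\otimes I_k$, enlarge the windows accordingly, and keep the numbers $t_I$. Equation (6) is unchanged. Steps 1–3 used the $t_I$ only through $\sigma^2\le|t_I|\le1$ and $N\succeq0$, and both properties persist.

Let $k\to\infty$ along an almost surely convergent subsequence. Vitali's theorem shows that $Q$ extends analytically to $\mathbb D$, with the bounds of Step 1.

Now return to the original sequence. The functions $\widehat Q-Q$ are analytic and locally bounded on $\mathbb D$, and they tend to zero near the origin. A second use of Vitali's theorem gives convergence on compact subsets of $\mathbb D$. This proves (a).

*Step 5: sliding windows.* Mark objects for the enlarged windows by a superscript $\delta$. These windows satisfy Condition 1. Each set $F_j$ gains at most $2\lceil\delta n\rceil$ variants, so $|d_j-d_j^\delta|\le C\delta$.

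Work on the event that all the enlarged window matrices, divided by $n$, have spectra in $[c,C]$. Its probability tends to one, and on it $\|\phi_j\|^2+\|\phi_j^\delta\|^2\le C/n$.

By Condition 1(c), the regressions of $x_j$ on $F_j$ and on $F_j^\delta$ are both correctly specified. Given $X_{<j}$, the difference of their coefficient vectors has mean zero and covariance at most $[G_{F_j^\delta}^{-1}]-[G_{F_j}^{-1}]$. This matrix has rank $O(\delta n)$, and norm $O(1/n)$ when $G_{F_j^\delta}$ is well conditioned. The two residual sums of squares differ by $O(\delta n)$ in expectation.

Thus, restricted to the event, $E\|\Phi-\Phi^\delta\|_F^2\le C\delta$. The same holds in the reverse direction. By (10), the expected nuclear norm of $N-N^\delta$ on this event is at most $C\delta^{1/2}$.

The resolvent identity bounds $|A_N^2-A_{N^\delta}^2|$ by $\|\Sigma\|$ times that norm. Both accuracies lie in $[0,1]$, so part (a) completes the proof. ∎

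### S4 Theorem 4 (the threshold)

**Part (a).** Each $X_{S_k}$ has rank $n$. The columns of $X_{C_{k+1}}$ are therefore linear combinations of the columns of $X_{S_k}$, with coefficients computable from $G_{C_{k+1}}$. By induction, $\mathcal G$ determines $G$.

Put $\mu=\sigma^2/\gamma$. Given $(X,y)$, the posterior is Gaussian with mean $b_R=(G+\mu I)^{-1}s$ and covariance $V=\sigma^2(G+\mu I)^{-1}$. The proof of Theorem 2 applies with no approximation error. It shows that $b_R$ is optimal and has accuracy $h^2-\operatorname{tr}(\Sigma V)+o_p(1)$.

We include the standard calculation of this trace, since $\|\Sigma\|$ may be unbounded. Put $W=\Sigma^{1/2}V\Sigma^{1/2}$, and let $W_i$ omit individual $i$. Define

$$v=\sigma^2+E\operatorname{tr}W,\qquad\bar W=(nI/v+\Sigma^{-1}/\gamma)^{-1}.$$

These matrices have trace at most one and norm $O(1/n)$. The difference $W_i-W$ has rank one, so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}W)=O(1/n)$. With $z_i$ the whitened rows of $X$,

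$$\operatorname{tr}\bar W-\operatorname{tr}W=\sum_i\frac{z_i^\top\bar WW_iz_i}{\sigma^2+z_i^\top W_iz_i}-\frac nv\operatorname{tr}(\bar WW).$$

In $L^2$, each numerator is $\operatorname{tr}(\bar WW)+O(n^{-3/2})$ and each denominator is $v+O(n^{-1/2})$. Also $\operatorname{tr}(\bar WW)=O(1/n)$. Since $\operatorname{tr}\bar W=h^2-\alpha(v)$, we obtain $v=1-\alpha(v)+O(n^{-1/2})$.

The function $1-\{1-\alpha(v)\}/v$ changes sign on $[\sigma^2,1]$ and has derivative at least $\sigma^2$ there. Hence $A_R^2$ is well defined, and $v=1-A_R^2+o(1)$.

**Part (b).** Write $b=\widehat\beta_N$. The estimates (15), for the release and for the full data, give

$$\|b-b_R\|_\Sigma^2=A_R^2-A_N^2+o_p(1).$$

By Theorem 2, it suffices to show that $\|b-b_R\|\ge c$. All bounds in this part hold with probability tending to one.

Let $I_0$ be a central interval of $w$ variants. Its two sides $I_1,I_2$ have sizes of order $n$. Write $X_k=X_{I_k}$. Let $\Pi^\perp$ project onto the orthogonal complement of the span of $X_0$, $X_2\beta_{I_2}$ and $y$. We first show that

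$$\|\Pi^\perp X_2b_{R,I_2}\|^2\ge cn.\tag{16}$$

Put $H=XX^\top+\mu I$, so that $X_2b_{R,I_2}=X_2X_2^\top H^{-1}y$. We have $V\succeq cI/n$ and $\operatorname{Cov}(H^{-1}y\mid X)=\gamma H^{-1}\succeq cI/n^2$. For a unit vector $e\in\mathbb R^3$, conditioning on $y$ therefore gives

$$\begin{aligned}&E\{\|\Pi_{I_0}^\perp(e_1X_2b_{R,I_2}+e_2y+e_3X_2\beta_{I_2})\|^2\mid X\}\\&\quad\ge cne_3^2+\frac c{n^2}\big\|\Pi_{I_0}^\perp\{(e_1+e_2+e_3)X_2X_2^\top+e_2X_1X_1^\top+e_2\mu I\}\Pi_{I_0}^\perp\big\|_F^2.\end{aligned}$$

In an orthonormal basis of the range of $\Pi_{I_0}^\perp$, the matrices $X_1$ and $X_2$ are independent. Their rows are i.i.d. Gaussian with covariance between $cI$ and $CI$. By Chebyshev's inequality, the off-diagonal entries alone make the squared Frobenius norm at least $cn^3\{(e_1+e_2+e_3)^2+e_2^2\}$. The display is thus at least $cn$, uniformly in $e$.

Given $X$, the three projected vectors are images of a standard Gaussian vector under maps of bounded norm. Their Gram matrix is therefore within $O_p(\sqrt n)$ of its conditional mean. Its smallest eigenvalue is at least $cn$, which proves (16).

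Now rotate $X_2$ while fixing $X_0$, $X_2\beta_{I_2}$ and $y$. This preserves the conditional law given $(X_1,X_0,\beta,\epsilon,X_2\beta_{I_2})$. It also preserves the release, and hence $b$. Conditionally on the invariant quantities, the $I_1$ component of $(G+\mu I)b-s$ has the form

$$f+\|\Pi^\perp X_2b_{I_2}\|\,X_1^\top u,$$

where $f$ is fixed and $u$ is a uniform unit vector in the range of $\Pi^\perp$.

Since $\|\Pi^\perp X_1\|_F^2\ge cn^2$ and $\|X_1\|^2\le Cn$, we have $\|X_1^\top u\|\ge c\sqrt n$. The component of $X_1^\top u$ along $f$ is $O_p(1)$. Using $s=(G+\mu I)b_R$ and (16), we conclude that

$$Cn\|b-b_R\|\ge c\sqrt n\,\|\Pi^\perp X_2b_{I_2}\|\ge cn-Cn\|b-b_R\|.$$

This proves (b).

**Part (c).** We show that information about distant entries of $G$ decays geometrically, and then simplify (3).

*Step 1: decay.* Put $\rho=w/n$. For $k-i\ge w$, let $m=\lfloor(k-i-w)/(2w)\rfloor$. For $t=1,\dots,m$, let $P_t$ project onto the span of the variants in $[i+(2t-1)w,\ i+2tw-1]$. No LD block meets two of these intervals, or joins any of them to $i$ or to $[k,p]$. Hence $x_i,P_1,\dots,P_m,X_{\ge k}$ are independent, and $EP_t=\rho I$.

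Let $g$ be $x_k$ or $q_k'$. By Lemma S1, multiplying all the columns to the right of the $t$th interval by $2P_t-I$ preserves the law and $\mathcal G$. Applying this for $t=1,\dots,m$ in turn gives

$$E(g^\top x_i\mid\mathcal G)=E(g^\top P_m\cdots P_1x_i\mid\mathcal G).$$

By Jensen's inequality, the second moment of this quantity is at most $\rho^mE\|g\|^2$. Proposition 1 gives $\widehat G_{ik}=E(x_i^\top x_k\mid\mathcal G)$ and $L'_{ik}=E(x_i^\top q_k'\mid\mathcal G)$. With the reversed argument for $L$, we obtain

$$E\widehat G_{ik}^2\le n\rho^m,\qquad EL_{ik}'^2\le\rho^m,\qquad EL_{ki}^2\le\rho^m.\tag{17}$$

For nearby pairs we use $E(\widehat G_{ik}-n\Sigma_{ik})^2\le2n$ and $\sum_kL_{ik}^2=\sum_kL_{ik}'^2=G_{ii}$. In particular,

$$E\|\widehat G-n\Sigma\|_F^2\le Cnpw.\tag{18}$$

*Step 2: replacing $N$ by $\Omega$.* The matrix $O=L'^{-1}L$ is orthogonal. By (10),

$$\Omega-N=\Omega Y\Phi^\top,\qquad Y=\{L(I-D)-D'L\}+(D'L'-L'D')O .$$

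The block structure gives

$$d_j=\sigma^2/2+\gamma j+O(w/p),\qquad d_j'=\sigma^2/2+\gamma(p-j)+O(w/p).$$

So both $|1-d_j-d_i'|$ and $|d_i'-d_j'|$ are at most $(|i-j|+Cw)/p$. Together with (17) and the bounds for nearby pairs, this gives $E\|Y\|_F^2\le Cnw^2/p$.

The spectral assumption gives $\gamma\|\Sigma\|_F\le Cn^{-1/2}$. By (10), $\|\Phi^\top(\gamma I+N)^{-1}\|\le(4\gamma\sigma^2)^{-1/2}$. Since $\|(\gamma I+\Omega)^{-1}\Omega\|\le1$, the resolvent identity yields

$$\big|A_N^2-\gamma^2\operatorname{tr}\{\Sigma(\gamma I+\Omega)^{-1}\}\big|\le C(\gamma/n)^{1/2}\|Y\|_F=O_p(w/p).$$

*Step 3: replacing $\widehat G$ by $n\Sigma$.* Let $f(x)=x/(1+x)$. Then

$$\gamma^2\operatorname{tr}\{\Sigma(\gamma I+\Omega)^{-1}\}=\gamma\operatorname{tr}\{\Sigma f(\gamma\widehat G)\},\qquad\alpha(1)=\gamma\operatorname{tr}\{\Sigma f(\gamma n\Sigma)\}.$$

By the resolvent identity and (18), their difference is at most

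$$\gamma^2\|\Sigma\|_F\,\|\widehat G-n\Sigma\|_F=O_p\{(w/p)^{1/2}\}.$$

Thus $A_N^2=\alpha(1)+o_p(1)$. Since $\eta=O(p/n^2)\to0$, Theorem 2 shows that this is the optimal accuracy. ∎
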